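# Minimaxity of leave-one-out estimators of a covariance matrix and the number of neighbors they need

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider regression with normal errors, a fixed design in $[0,1]^d$ and a regression function with bounded second derivatives. We compare Ohtaki's leave-one-out estimators of the error covariance matrix with the best of all estimators for the same design. With suitable neighborhoods, his locally linear estimator attains the minimax risk up to a constant for every design if and only if $d\le 8$. For $d\ge9$, even with the best design-dependent neighborhoods and kernel weights, its worst-case risk ratio over evenly spread designs has exact order $n^{(d-8)/(6d)}$. General linear predictors restore minimaxity. The least number of neighbors that does so for every design is $d+1$ for $d\le8$ and $3\cdot2^{d-1}-1$ for $d\ge9$. For each intermediate number we find the exact order of the worst-case risk ratio over evenly spread designs.

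## 1. Introduction

Let $p$ responses be observed at fixed design points $x_1,\dots,x_n\in[0,1]^d$, not necessarily distinct, according to

$$y_i=\eta(x_i)+\varepsilon_i,\qquad i=1,\dots,n.\tag{1.1}$$

The errors are independent $N_p(0,\Sigma)$ vectors with $0<\Sigma\le I_p$, and each component of $\eta$ belongs to

$$\mathcal F=\{f\in C^1(\mathbb R^d):\ |\nabla f(x)-\nabla f(y)|\le|x-y|\ \text{ for all }x,y\}.$$

The problem is to estimate $\Sigma$.

Extending the estimator of Gasser et al. [7], Ohtaki [9] proposed to predict each $y_i$ linearly from a set of neighbors and to average the normalized products of the prediction errors. A least squares plane as predictor gives his locally linear weight (LLW) estimator. His construction applies to any design, and it reduces to the pure error mean square when the neighbors are replicates. It thus exploits coincidences in the design, and we ask whether it can exploit all of them. *Can the neighborhoods be chosen so that the estimator is minimax, up to a constant, for the design at hand? How large must they be?*

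Most of the known theory concerns regular or random designs. On a grid the optimal root mean squared error has order $n^{-1/2}+n^{-4/d}$ (see Spokoiny [12], Munk et al. [8], Cai et al. [3]). Under random design, close pairs of points allow faster rates (see Shen et al. [10]). Recently Dobriban et al. [6] and Aronow and Lopatto [1] improved these rates by correcting the difference within a close pair by means of more distant points. These results do not determine the minimax risk of an arbitrary given design, nor the number of neighbors needed to attain it.

Since $d+1$ points determine a plane, one might expect $d+1$ neighbors to suffice. They do suffice for minimizing the Taylor bound on the prediction bias (Davydov and Schaback [5, Theorem 15]). We show that they suffice for minimaxity on every design only when $d\le8$. For $d\ge9$ the exact number is $3\cdot2^{d-1}-1$. Thus eight explanatory variables require 9 neighbors, and nine require 767. Moreover, for $d\ge9$ least squares predictors fail on some designs however many neighbors they use.

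The number $3\cdot2^{d-1}$ comes from Shvartsman's theorem on the extension of smooth functions [11], which is our main external tool. That number is known to be sharp for extending prescribed data [2, 11], and the nested form of our examples is modeled on that result. A statistical lower bound requires more, since it must exclude every small set of observations at once. The lower bound for the minimax risk uses the moment matching method of Wang et al. [13].

Section 2 defines the estimators, and Section 3 determines the minimax risk of every design up to a constant. Section 4 bounds the bias incurred by discarding neighbors. Section 5 constructs designs on which the bound is attained. The main theorems are collected in Section 6.

## 2. Estimators and contrasts

Throughout, $\kappa=3\cdot2^{d-1}$. Positive constants $c,C$, and those implied by $\asymp$, depend only on $d$, $p$ and, where it occurs, the number $A$ of Condition 1 below. We assume that $n$ exceeds such a constant.

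Let $K\subset\{1,\dots,n\}$ be nonempty. For $i\in K$ let $w_i\in\mathbb R^n$ be supported on a neighborhood $N_i\not\ni i$, and put $c_i^2=(1+|w_i|^2)^{-1}$. These objects may depend on the design $X$ but not on the responses. With $Y=(y_1,\dots,y_n)'$ and $\delta_i$ the $i$th coordinate vector, the estimator of [9] is

$$\hat\Sigma=\sum_{i\in K}\pi_i(Y'a^i)(Y'a^i)',\qquad a^i=c_i(\delta_i-w_i),\qquad \pi_i=\frac{c_i^2}{\sum_{j\in K}c_j^2}.\tag{2.1}$$

Each $a^i$ is a unit vector. Writing $a(f)=\sum_ja_jf(x_j)$, we have

$$E\hat\Sigma-\Sigma=\sum_{i\in K}\pi_i\,a^i(\eta)\,a^i(\eta)'.\tag{2.2}$$

**EXAMPLE 2.1.** Let $Z$ have rows $z_j'=(1,x_j')$, and let $D_i$ be a non-negative diagonal matrix supported on $N_i$. Weighted least squares gives

$$w_i=D_iZ(Z'D_iZ)^-z_i.\tag{2.3}$$

This covers local linear fitting with any non-negative kernel and any bandwidths. The LLW estimator has $(D_i)_{jj}=1$ for all $j\in N_i$.

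The risk of an estimator is $\sup_{\eta,\Sigma}(E\|\hat\Sigma-\Sigma\|^2)^{1/2}$, with the Frobenius norm. We denote its infimum by

- $R(X)$ over all estimators;
- $R_m(X)$ over the estimators (2.1) with all $\#N_i\le m$;
- $R_{\mathscr L}(X)$ over LLW estimators, with neighborhoods of any size;
- $R_{\mathscr W}(X)$ over the estimators with weights (2.3), again of any size.

Clearly $R\le R_{\mathscr W}\le R_{\mathscr L}$.

For $a\in\mathbb R^n$ put $\beta(a)=\sup_{f\in\mathcal F}|a(f)|$. This is finite exactly when $a$ annihilates affine functions, and we then call $a$ a *contrast*. Its *size* is the number of its nonzero entries. An *anchor* of $a$ is an index at which $|a_i|$ is largest. A nonzero contrast whose support is minimal under inclusion is a *circuit*.

**LEMMA 2.1.** *Suppose that there are $N$ unit contrasts with disjoint supports, sizes at most $m+1\le\kappa$, and $\beta\le t$. Then $R_m\le C(t^2+N^{-1/2})$. If they are circuits, the same bound holds for $R_{\mathscr L}$.*

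PROOF. For each contrast $a$ take an anchor $i$ and put $w_i=\delta_i-a/a_i$. Then $a^i=\pm a$ and $c_i^2=a_i^2\ge1/\kappa$, so $\pi_i\le\kappa/N$. The bias (2.2) has norm at most $pt^2$. The terms of (2.1) are independent, so the total variance is at most $C(1+t^4)/N$.

If $a$ is a circuit, the other points of its support are affinely independent and $x_i$ lies in their affine hull. A least squares plane interpolates the data at these points. Its weights at $x_i$ are therefore the barycentric coordinates of $x_i$, which form $w_i$. ∎

**LEMMA 2.2.** *Any $N\ge2d+4$ points of $[0,1]^d$ contain at least $N/(2d+4)$ disjoint groups of $d+2$ points, each of diameter at most $CN^{-1/d}$. Consequently every design has at least $cn$ disjointly supported unit circuits with $\beta\le Cn^{-2/d}$, and*

$$\max\{R_{d+1},R_{\mathscr L}\}\le C(n^{-4/d}+n^{-1/2}).\tag{2.4}$$

PROOF. Divide the cube into $\lfloor\{N/(2d+4)\}^{1/d}\rfloor^d$ equal subcubes and form groups within each. At most $d+1$ points per subcube, hence at most $N/2$ in all, are left over. Each group supports a circuit. Taylor's formula and Lemma 2.1 give the rest. ∎

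## 3. The minimax risk of a given design

We use the following result of Shvartsman [11]; see also Brudnyi and Shvartsman [2] and the statement in [4, Section 1].

**FINITENESS THEOREM.** *There is $\gamma=\gamma(d)$ with the following property. If a function on $E\subset\mathbb R^d$ agrees with some member of $\mathcal F$ on each subset of at most $\kappa$ points, then it agrees on $E$ with a member of $\gamma\mathcal F$.*

**LEMMA 3.1.** *Let $J\subset\{1,\dots,n\}$ and $\xi\in\mathbb R^J$. If $|a'\xi|\le\beta(a)$ for all contrasts of size at most $\kappa$ supported in $J$, then $\xi=(f(x_i))_{i\in J}$ for some $f\in\gamma\mathcal F$.*

PROOF. Let $S\subset J$ with $\#S\le\kappa$. The convex set $\{(f(x_i))_{i\in S}:f\in\mathcal F\}$ is closed, being the sum of a compact set and a subspace. Its support function is $\beta$, so it contains $\xi|_S$. In particular $\xi$ is constant on replicates, and the finiteness theorem applies. ∎

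Let $N(t)$ be the largest number of disjointly supported unit contrasts of size at most $\kappa$ with $\beta\le t$. This function is nondecreasing and, by compactness, right continuous. Define

$$t_X=\min\{t>0:N(t)\ge t^{-4}\}.$$

From $N(t)\le n$ and Lemma 2.2,

$$n^{-1/4}\le t_X\le C\max\{n^{-1/4},n^{-2/d}\}.\tag{3.1}$$

**LEMMA 3.2.** *For every $t>0$ there is an index set $J$ with $n-\#J\le CN(t)$ and the following property. Every $\xi\in\mathbb R^n$ that vanishes off $J$ and has $\max|\xi_i|\le ct$ is the vector of values of a member of $\mathcal F$.*

PROOF. Let $D$ be the union of the supports of a family attaining $N(t)$, so that $\#D\le\kappa N(t)$. By maximality, a contrast $a$ of size at most $\kappa$ that vanishes on $D$ has $\beta(a)\ge t|a|\ge t|a|_1/\kappa$. Now let $b$ be any vector vanishing on $D$. Lemma 3.1, applied on the complement of $D$ to $\xi_i=(t/\kappa)\operatorname{sign}b_i$, gives

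$$\beta(b)\ge2u|b|_1,\qquad u=t/(2\gamma\kappa).\tag{3.2}$$

Call $i\notin D$ exceptional if there is a contrast $b^i$ of size at most $\kappa$ with $b^i_i=1$ and $\beta(b^i)\le u$. Fix one such contrast for each exceptional $i$. Join two exceptional indices when either lies in the support of the contrast of the other. The resulting graph has average degree at most $2\kappa-2$, so it has an independent set $S$ containing at least the fraction $1/(2\kappa)$ of its vertices.

If $\#S>\#D$, some nontrivial combination $b=\sum_{i\in S}z_ib^i$ vanishes on $D$. Since $b_i=z_i$ for $i\in S$, we have $b\ne0$ and $\beta(b)\le u|b|_1$, contrary to (3.2). Hence there are at most $2\kappa\,\#D$ exceptional indices.

Let $J$ consist of the remaining indices outside $D$. For $i\in J$, every contrast $a$ of size at most $\kappa$ satisfies $u|a_i|\le\beta(a)$. A vector supported on $J$ and bounded by $u/\kappa$ therefore satisfies the hypothesis of Lemma 3.1 on the whole design. Division by $\gamma$ completes the proof. ∎

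**THEOREM 3.1.** *For every design in $[0,1]^d$,*

$$ct_X^2\le R(X)\le R_{\kappa-1}(X)\le Ct_X^2.$$

PROOF. The upper bound is Lemma 2.1. For the lower bound take $t=t_X/2$ in Lemma 3.2, so that $n-\#J\le Ct^{-4}$. Put $v=\epsilon t$ for a small constant $\epsilon$. Let $\xi_i$ be independent variables whose law is the $d$-point Gauss quadrature rule for $N(0,1)$. They are bounded, and their first $2d-1$ moments are those of $N(0,1)$.

We compare two laws. Under $P_0$, $\eta_1=0$ and $\sigma_{11}=(1+v^2)/2$. Under $P_1$, $\sigma_{11}=1/2$ and $\eta_1(x_i)=2^{-1/2}v\xi_i1_{\{i\in J\}}$, which Lemma 3.2 permits for small $\epsilon$. Under both, the other responses are independent $N(0,1/2)$ variables.

Both laws are products over $i$. By Lemma A.1 and (3.1), the sum of the coordinatewise $\chi^2$ divergences is at most

$$C(t^{-4}v^4+nv^{4d})\le C\epsilon^4.$$

For small $\epsilon$ the total variation distance is thus at most $1/2$. The two values of $\sigma_{11}$ differ by $v^2/2$, so Le Cam's inequality gives $R\ge cv^2$. ∎

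## 4. Reduction of the size of a contrast

For $1\le\ell\le2d-1$ put $k=\lceil\ell/2\rceil$ and

$$\phi(s)=\begin{cases}s+2,&\ell\text{ odd},\\ \max\{s+2,2s\},&\ell\text{ even}.\end{cases}$$

Define

$$P_j(s)=\max_{d_1+\dots+d_j=s}\phi(d_1)\prod_{i=2}^j(d_i+1),\qquad M_\ell=P_k(d),\tag{4.1}$$

where the $d_i$ are non-negative integers. Then $P_j(0)=2$, $P_j$ is strictly increasing, and

$$P_{j-1}(s^*)(s-s^*+1)\le P_j(s)\qquad(s^*\le s).\tag{4.2}$$

The maximum defining $M_\ell$ is attained with all $d_i\ge1$. Indeed, if one part is zero then another is at least 2, because $k\le d$. Moving a unit from the latter to the former multiplies one factor by at least $3/2$ and divides the other by at most $3/2$. Replacing $d_1$ by the two parts $d_1-1,1$ shows that $M_{2k}\le M_{2k+1}$. Hence

$$d+2=M_1\le M_2\le\dots\le M_{2d-1}=\kappa,\qquad M_2=2d\quad(d\ge2).$$

**THEOREM 4.1.** *There is $C=C(d)$ with the following property. Let $1\le\ell\le2d-1$, $t>0$, $\lambda\ge C$ and $H^2=t\lambda^\ell$. Let $a$ be a unit contrast of size at most $(d+2)\kappa$, with $\beta(a)\le t$ and anchor $i_0$. Suppose that one of the following holds.*

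(i) *The points of the support of $a$ have diameter at most $H$.*

(ii) *The design contains points $x_{i_0}+\lambda Hu_r$, $r=1,\dots,d$, where the matrix $(u_1,\dots,u_d)$ is within $1/2$ in operator norm of a diagonal matrix of signs.*

*Then there is a unit contrast $b$ of size at most $M_\ell$ with $\beta(b)\le Ct\lambda$. In case* (i) *its support lies in that of $a$. In case* (ii) *its points lie within $2\lambda H$ of $x_{i_0}$, and it is a circuit if $\ell=1$.*

The proof is a version of Carathéodory's support reduction carried out on $k$ scales at once. The final correction by distant points in case (ii) follows the idea of [1, 6].

PROOF. If the assertion fails, there is a sequence of counterexamples for $C=1,2,\dots$, all with the same $\ell$ and in the same case. Along it $\lambda\to\infty$.

We take limits along a fixed free ultrafilter. All statements, including $O$ and $o$ estimates, are meant on a set of that ultrafilter. Then quantities with finitely many possible values are constant, and bounded sequences converge. Sequences of subspaces of a Euclidean space converge with their dimension preserved. Any two positive sequences satisfy $u=O(v)$ or $v=o(u)$.

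It suffices to construct contrasts $b$ with the required supports, $\beta(b)=O(t\lambda)$ and $\lim b_{i_0}\ne0$. Put

$$\rho_j=H\lambda^{j-k},\qquad\tau_j=t/\rho_j\qquad(0\le j\le k).$$

Then $\tau_{j-1}\rho_j=t\lambda$. For odd $\ell$ we have $\tau_0=\rho_1=(t\lambda)^{1/2}$. For even $\ell$ we have $\tau_0=t^{1/2}$ and $\rho_1=t^{1/2}\lambda$. For a vector $\mu$ whose entries sum to zero, write

$$\Phi(\mu)=\sum\mu_ix_i,\qquad\|\mu\|_L=\sup\{\mu(f):f\text{ is 1-Lipschitz}\}.$$

*Step 1. Decomposition of $a$.* Take a Euclidean minimal spanning tree on the support of $a$, and write

$$a=\sum_e\alpha_e(\delta_{e^+}-\delta_{e^-}).$$

Here $\alpha_e$ is the sum of $a$ over the side of the edge $e$ containing $e^+$. The two sides are at distance at least $|e|$. If $|e|>0$, some smooth function with Hessian $O(|e|^{-2})$ equals 1 on one side and 0 on the other. Therefore

$$\alpha_e=O(\min\{1,t/|e|^2\}).\tag{4.3}$$

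For $1\le j\le k$, a *$j$-cluster* is a component of the forest of edges of length at most $\rho_j$. Such a cluster $Q$ has diameter $O(\rho_j)$ and is more than $\rho_j$ away from the other vertices. Let $a_Q$ be the sum of the terms belonging to its edges, and let $x_Q$ be one of its points.

Apply $a$ to $\chi(x)u'(x-x_Q)$, where $|u|=1$ and $\chi$ is a smooth cutoff at scale $\rho_j$, equal to 1 on $Q$ and 0 on the other vertices. This function has Hessian $O(1/\rho_j)$, so the result is $O(\tau_j)$. By (4.3) the edges leaving $Q$ also contribute $O(\tau_j)$. Hence

$$\Phi(a_Q)=O(\tau_j).\tag{4.4}$$

Let $Q_0$ be the $k$-cluster containing $i_0$. In case (i) it is the whole tree. From now on we work inside $Q_0$. The *children* of a $j$-cluster, $j\ge2$, are its $(j-1)$-clusters and its edges of length in $(\rho_{j-1},\rho_j]$. The 1-clusters and the edges longer than $\rho_1$ will be called *pieces*.

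*Step 2. A minimal system.* A *system* $\mu$ assigns to each piece a bounded sequence of vectors, supported on that piece and with entries summing to zero. For a cluster $Q$, let $\mu_Q$ be the sum over the pieces in $Q$. We require:

(S1) $\|\mu_Q\|_L=O(\tau_0)$ for each 1-cluster $Q$;

(S2) $\mu_e=O(t/|e|^2)$ for each edge $e$ that is a piece;

(S3) $\Phi(\mu_Q)=O(\tau_j)$ for each $j$-cluster $Q$, strengthened to $\Phi(\mu_{Q_0})=0$ in case (i).

Systems are closed under linear combinations with bounded coefficients. For every system and cluster, uniformly in $f\in\mathcal F$,

$$\mu_Q(f)=\Phi(\mu_Q)'\nabla f(x_Q)+O(t\lambda).\tag{4.5}$$

For a 1-cluster this holds because $f$ minus its tangent plane at $x_Q$ is $O(\rho_1)$-Lipschitz on $Q$. For an edge the corresponding remainder is $O(t)$. Each child of a $j$-cluster has $\Phi=O(\tau_{j-1})$, so moving its base point to $x_Q$ costs $O(\tau_{j-1}\rho_j)$. This proves (4.5) by induction.

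Call a system *anchored* if the entry at $i_0$ of the vector of its 1-cluster has nonzero limit. Edge pieces have entries $O(t/\rho_1^2)=o(1)$. Thus, by (4.3) and (4.4), Step 1 provides an anchored system.

A *slot* is a pair consisting of a piece and an index at which its vector is nonzero. Fix an anchored system $\mu$ with the fewest slots. For $z$ indexed by slots, let $z\mu$ be the entrywise product. Then

$$\text{if $z$ is bounded and $z\mu$ is a system, all entries of $\lim z$ are equal.}\tag{4.6}$$

Otherwise some slot $i$ would have $\lim z_i$ different from the limit at the anchor slot. Then $z\mu-z_i\mu$ would be an anchored system with fewer slots.

*Step 3. A dimension inequality.* Discard the clusters and edges without slots. For each remaining $Q$, let $I(Q)$ be its set of slots. Call a bounded sequence $z\in\mathbb R^{I(Q)}$ *admissible* if $z\mu$ satisfies all the requirements concerning $Q$ and its descendants. Write $\Phi(z)$ for $\Phi((z\mu)_Q)$.

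Let $g(Q)$ be the dimension of the space of limits of admissible sequences. Constants are admissible, so $g(Q)\ge1$. We have $g=1$ for an edge, and $g(Q_0)=1$ by (4.6). For a $j$-cluster define the subspace

$$U(Q)=\{\lim\Phi(z)/\tau_j:\ z\text{ admissible},\ \lim z=0\}\subset\mathbb R^d,$$

and let $s(Q)=\dim U(Q)$. For an edge put $s=0$. In case (i) put $s(Q_0)=d$ instead.

Let $Q$ be a $j$-cluster. Suppose that bounded sequences $z^1,\dots,z^r$ satisfy the requirements for admissibility, except possibly (S3) for $Q$ itself. Then $\Phi(z^i)=O(\tau_{j-1})$. We claim that

$$r\le g(Q)+s(Q)\quad\text{if the pairs }(\lim z^i,\ \lim\Phi(z^i)/\tau_{j-1})\text{ are linearly independent.}\tag{4.7}$$

To see this, consider the linear maps $T\theta=\Phi(\sum\theta_iz^i)/\tau_j$ on $\mathbb R^r$. Their graphs converge to an $r$-dimensional subspace $\Gamma\subset\mathbb R^r\times\mathbb R^d$. A point $(\theta,y)\in\Gamma$ arises from an admissible sequence $z$ with

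$$\lim z=\sum\theta_i\lim z^i,\qquad\lim\Phi(z)/\tau_j=y.$$

Since $\tau_j=o(\tau_{j-1})$, it also satisfies $\sum\theta_i\lim\Phi(z^i)/\tau_{j-1}=0$. The map $(\theta,y)\mapsto\lim z$ has rank at most $g(Q)$. On its kernel, independence forces $\theta=0$, and $y\in U(Q)$. This proves (4.7).

For $Q_0$ in case (i), use the limit of $\ker T$ in place of $\Gamma$. It has dimension at least $r-d$, and the same argument shows that $\theta\mapsto\lim z$ is injective on it.

*Step 4. Counting the slots.* We prove that every $j$-cluster satisfies

$$\#I(Q)\le g(Q)P_j(s(Q)).\tag{4.8}$$

Write $g=g(Q)$ and $s=s(Q)$.

Let $j=1$, put $q=\#I(Q)$, and denote the nonzero entries of $\mu_Q$ by $\mu_i$. Call two slots *linked* if $\min\{|\mu_i|,|\mu_{i'}|\}\,|x_i-x_{i'}|=O(\tau_0)$.

Suppose first that all pairs are linked. This is always so for odd $\ell$, since then $\tau_0=\rho_1$. Let $i^*$ maximize $|\mu_i|$. The $q-1$ vectors $\mu_i(\delta_i-\delta_{i^*})$, $i\ne i^*$, satisfy (S1). They have the form $z\mu$ with bounded $z$ whose limits are independent. By (4.7),

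$$q\le g+s+1\le g(s+2).$$

Suppose next that some pair is not linked. Fix a slot $i$. Since the entries sum to zero, there are slots $i'\ne i$ with $\mu_i=O(\mu_{i'})$. Choose the nearest one, at distance $\Delta$. Applying $\mu_Q$ to $(\Delta-|x-x_i|)_+$ gives $\Delta\mu_i(1+o(1))$, so $\Delta\mu_i=O(\tau_0)$. Thus $\mu_i(\delta_i-\delta_{i'})=z\mu$ satisfies (S1), where $z$ is bounded, $z_i=1$, and $z$ has only two nonzero entries. The limits of these $q$ sequences span a space of dimension at least $q/2$, because a basis chosen among them must cover every coordinate.

For an unlinked pair $i,i'$, the vector $\tau_0|x_i-x_{i'}|^{-1}(\delta_i-\delta_{i'})$ also satisfies (S1). It has $\lim z=0$ and $|\Phi(z)|=\tau_0$, so it supplies one more independent pair in (4.7). Hence

$$q\le2(g+s-1)\le g\max\{2,2s\}.$$

This proves (4.8) for $j=1$.

Now let $j\ge2$. Let $Q_i$ be the children of $Q$, and let $s^*=\max s(Q_i)$. From each child take $g(Q_i)$ admissible sequences with independent limits. From a child attaining $s^*$ take also $s^*$ sequences representing a basis of its space $U$. Extend all of them by zero. Then (4.7) gives

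$$\sum g(Q_i)+s^*\le g+s.$$

Restriction to the children shows that $g\le\sum g(Q_i)$, so $s^*\le s$. An edge has $2=P_{j-1}(0)$ slots. By induction and (4.2),

$$\#I(Q)\le(g+s-s^*)P_{j-1}(s^*)\le g(1+s-s^*)P_{j-1}(s^*)\le gP_j(s).$$

*Step 5. Construction of $b$.* In case (i) take $b=\mu_{Q_0}$. By (4.5) and (4.8), it has $\beta(b)=O(t\lambda)$ and size at most $P_k(d)$.

In case (ii) let $s=s(Q_0)$. Choose $s$ admissible sequences $z$ tending to zero and representing a basis of $U(Q_0)$. Complete this basis with $d-s$ of the vectors $\lim u_r$. For each such $r$, let $i_r$ be the index of $x_{i_0}+\lambda Hu_r$ and form

$$\frac{\tau_k}{\lambda H}(\delta_{i_r}-\delta_{i_0}).$$

This vector has entries $\pm\lambda^{-\ell-1}=o(1)$, first moment $\tau_ku_r$, and Taylor remainder $O(\tau_k\lambda H)=O(t\lambda)$.

Together with the $s$ vectors $(z\mu)_{Q_0}$ we now have $d$ vectors whose first moments, divided by $\tau_k$, converge to a basis of $\mathbb R^d$. A combination of them with bounded coefficients cancels $\Phi(\mu_{Q_0})$ exactly. Adding it to $\mu_{Q_0}$ gives a contrast $b$ with $\beta(b)=O(t\lambda)$ and $\lim b_{i_0}\ne0$.

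The points used lie within $2\lambda H$ of $x_{i_0}$, and their number is at most $P_k(s)+d-s\le M_\ell$. They affinely span $\mathbb R^d$. If $\ell=1$ there are at most $d+2$ of them, so they support only one contrast up to a factor, and $b$ is a circuit. ∎

## 5. Some unfavorable designs

We call a design *evenly spread* if it satisfies the following condition for a fixed $A$.

**CONDITION 1.** Every ball of radius $n^{-1/d}$ contains at most $A$ design points, counted with multiplicity. Every point of $[0,1]^d$ lies within $An^{-1/d}$ of a design point.

**THEOREM 5.1.** *Let $d\ge9$, $1\le\ell\le2d-2$ and $M_\ell<M_{\ell+1}$. For all large $n$ there is a design satisfying Condition 1 with a constant $A=A_0(d)$ such that $R\le Cn^{-1/2}$ and*

$$R_m\ge c\,n^{-1/2}\,n^{(d-8)/\{2d(\ell+2)\}}\qquad\text{whenever }m+1<M_{\ell+1}.$$

*If $\ell=1$, the same lower bound holds for $R_{\mathscr W}$.*

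PROOF. Put $M=M_{\ell+1}$ and, in this proof, $k=\lceil(\ell+1)/2\rceil$. Let $d_1,\dots,d_k\ge1$ attain $M$ in (4.1). If $\ell$ is odd, then $M>M_\ell$ forces the first factor to be $2d_1$, with $d_1\ge3$. Set

$$G=\lfloor(n/M)^{1/d}\rfloor,\quad h=\frac1{4G},\quad t=n^{-1/4},\quad\lambda=\Big(\frac{h^2}t\Big)^{1/(\ell+2)},\quad\rho_j=h\lambda^{j-k-1}.$$

Then $\lambda^2\asymp n^{(d-8)/\{2d(\ell+2)\}}\to\infty$. Also $\rho_1^2=t$ for even $\ell$, and $\rho_1^2=t\lambda$ for odd $\ell$.

Split $\mathbb R^d$ orthogonally into subspaces $E_j$ of dimensions $d_j$, and fix a unit vector $e\in E_1$. Put $V_j=E_j$, except that $V_1=E_1\cap e^\perp$ when $\ell$ is odd. Let $v_{ji}$, $0\le i\le\dim V_j$, be the unit vertices of a regular simplex in $V_j$ centered at zero. Up to a factor, their only linear relation is $\sum_iv_{ji}=0$.

*The design.* We first define a *cell*, which carries a contrast and has one marked point of coefficient 1.

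- For even $\ell$, it consists of the marked point $0$ and the points $\rho_1v_{1i}$. The latter have coefficients $-1/(d_1+1)$.
- For odd $\ell$, it consists of the *base points* $i\rho_1e$ and the *tips* $i\rho_1e+(-1)^i(t/\rho_1)v_{1i}$, for $0\le i<d_1$. Their coefficients are $-(-1)^i$ and $(-1)^i$, respectively. The tip with $i=0$ is marked.

In both cases Taylor's formula shows that the cell contrast has $\beta=O(t)$.

For each $\omega=(\omega_2,\dots,\omega_k)$ with $0\le\omega_j\le d_j$, translate the cell by $\sum_j\omega_j\rho_je$. Then displace its marked point by

$$\zeta(\omega)=\sum_{j=2}^k1_{\{\omega_2=\dots=\omega_{j-1}=0\}}\frac t{\rho_j}v_{j,\omega_j},$$

where the indicator equals 1 for $j=2$. The resulting $M$ points form a *pattern*. If $k=1$, the pattern is a single cell. Let $a^*\in\mathbb R^M$ list the coefficients of all the cells. None of its entries is zero.

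Let $x_\omega$ be the marked point before displacement. Since $|\zeta(\omega)|^2=O(t)$, for $f\in\mathcal F$ we have

$$a^*(f)=\sum_\omega\zeta(\omega)'\nabla f(x_\omega)+O(t).$$

In the $j$th term of $\zeta$, sum first over $\omega_j$. The vectors $v_{j,\omega_j}$ sum to zero and the gradients differ by $O(\rho_j)$. Hence $\beta(a^*)=O(t)$.

Divide the cube into $G^d$ equal subcubes and translate a pattern to the center of each. For large $n$, at most $G^d$ points remain. Place them singly in different subcubes, at the center plus $he$. Condition 1 holds, and Lemma 2.1 gives $R\le Cn^{-1/2}$.

*Test functions.* Let $\chi$ be smooth, equal to 1 for $|x|\le1/8$ and to 0 for $|x|\ge1/4$. A *$j$-block* $B$ consists of the cells of one pattern with given $\omega_{j+1},\dots,\omega_k$. Its origin $x_B$ is the center of the subcube plus $\sum_{i>j}\omega_i\rho_ie$. Its points are within $O(\rho_j)$ of $x_B$, and all other design points are at least $\rho_{j+1}/2$ away. We use the functions

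$$\rho_{j+1}\,\chi\Big(\frac{x-x_B}{\rho_{j+1}}\Big)u'(x-x_B),\qquad\qquad t\lambda\,\chi\Big(\frac{x-y}{(t\lambda)^{1/2}}\Big).\tag{5.1}$$

In the first family, $1\le j\le k$, $B$ runs over the $j$-blocks, and $u$ runs over an orthonormal basis of $V_j$. In the second, $y$ runs over the cell origins for even $\ell$ and over the base points for odd $\ell$.

All these functions have bounded Hessians. Those of one pattern are supported within $h/3$ of its center. Their values at the points of the pattern are $t\lambda$ times constants independent of $n$. They therefore define functionals $t\lambda L_\alpha$ on $\mathbb R^M$, where the finite family $\{L_\alpha\}$ does not depend on $n$.

The common kernel of the $L_\alpha$ is contained in $\mathbb Ra^*$. Indeed, the second family, together with the first for $j=1$, forces the restriction to each cell to be a multiple $z_\omega$ of the cell contrast. The first family for $j\ge2$ forces $z_{(0,\dots,0,i,\omega_{j+1},\dots,\omega_k)}$ to be independent of $i$. Taking $j=2,\dots,k$ in turn shows that $z_\omega$ is constant. By compactness,

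$$\sum_\alpha L_\alpha(z)^2\ge c|z|^2\tag{5.2}$$

on any fixed closed cone that meets $\mathbb Ra^*$ only at zero.

*The lower bounds.* If $m+1<M$, the restriction of each $a^i$ in (2.1) to each pattern has a zero entry. Such vectors form a cone of the required kind.

Now let $\ell=1$ and let the weights be given by (2.3). A pattern has $d\ge9$ collinear base points. At least one of the triples of base points numbered $0,1,2$ and $3,4,5$ avoids the predicted index $i$. On that triple, the entries of $w_i$ are non-negative multiples of the values of an affine function, so they cannot strictly alternate in sign. The vectors that fail to alternate strictly on at least one of the two triples form a closed cone. Since $a^*$ alternates on both, (5.2) applies again.

For each single point $y$ add the test function $t\lambda\chi((x-y)/h)$. Let $f$ be a small constant times the sum of all the test functions with independent symmetric signs. Their supports have bounded overlap, so $f\in\mathcal F$. Summing (5.2) over the patterns and adding the single points gives

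$$E\,a^i(f)^2\ge ct^2\lambda^2\qquad(i\in K).$$

By (2.2), for some realization $\eta_1=f$ the bias of $\hat\sigma_{11}$ is at least $ct^2\lambda^2$. ∎

## 6. Efficiency and the number of neighbors

Fix $A\ge A_0(d)$, and let $\mathcal X_n$ be the set of $n$-point designs satisfying Condition 1.

**THEOREM 6.1.** *Let $d\ge9$ and $d+1\le m\le\kappa-2$. Let $\ell$ be the largest index with $M_\ell\le m+1$. Then*

$$\sup_{X\in\mathcal X_n}\frac{R_m(X)}{R(X)}\asymp n^{(d-8)/\{2d(\ell+2)\}}.\tag{6.1}$$

*For every design in $[0,1]^d$, evenly spread or not,*

$$R_m(X)\le Cn^{(d-8)/(2d\ell)}R(X).\tag{6.2}$$

PROOF. The lower bound in (6.1) is Theorem 5.1. For the upper bounds put $t=t_X$, so that $R\asymp t^2$ by Theorem 3.1. Take $N=\lceil t^{-4}\rceil$ disjointly supported unit contrasts of size at most $\kappa$ with $\beta\le t$.

Suppose that $X\in\mathcal X_n$. Put $h=2d^{1/2}An^{-1/d}$ and $\lambda=(h^2/t)^{1/(\ell+2)}$. If $\lambda$ is below the constant of Theorem 4.1, then (2.4) gives $R_m\le Ct^2$.

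Otherwise, move each anchor by $\pm h$ along each coordinate axis, choosing the sign to stay in the cube, and take the nearest design point. This verifies hypothesis (ii) of Theorem 4.1 with $\lambda H=h$. We obtain $N$ unit contrasts of size at most $m+1$ with $\beta\le Ct\lambda$, each supported within $2h$ of the original anchor. By Condition 1, at least $cN$ of these balls are pairwise disjoint. Lemma 2.1 gives $R_m\le Ct^2\lambda^2$, and $t\ge n^{-1/4}$ yields (6.1).

For a general design, apply Lemma 2.2 to the $N$ anchors; $N$ is large by (3.1). This gives at least $cN$ groups of $d+2$ contrasts. The anchors of each group lie in a ball $B(x_*,H/4)$, where $H=Ct^{4/d}$. Let $\chi$ be a smooth cutoff at scale $H$, equal to 1 on this ball and supported in $B(x_*,H/2)$.

For a group $a^1,\dots,a^{d+2}$, choose a unit vector $z$ such that the vector with entries

$$b_j=\chi(x_j)\sum_iz_ia^i_j$$

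is a contrast. This imposes only $d+1$ linear conditions. Disjointness of the supports gives $|b|\ge\kappa^{-1/2}$. If $f\in\mathcal F$ has tangent plane $f_*$ at $x_*$, then $\chi\cdot(f-f_*)\in C\mathcal F$, whence $\beta(b)\le Ct$.

Apply case (i) of Theorem 4.1 to $b/|b|$, with $t$ replaced by a constant multiple. Here $\lambda^\ell\asymp t^{-(d-8)/d}$, which tends to infinity by (3.1). The resulting contrasts have disjoint supports, so again $R_m\le Ct^2\lambda^2$. This proves (6.2). ∎

**THEOREM 6.2.** *If $d\le8$, then $R_{\mathscr L}(X)\le CR(X)$ for every design. If $d\ge9$, then*

$$\sup_{X\in\mathcal X_n}\frac{R_{\mathscr L}(X)}{R(X)}\asymp\sup_{X\in\mathcal X_n}\frac{R_{\mathscr W}(X)}{R(X)}\asymp n^{(d-8)/(6d)}.$$

PROOF. Theorem 3.1 and (3.1) give $R\ge cn^{-1/2}$, so the first assertion follows from (2.4). For $d\ge9$ the lower bound is Theorem 5.1 with $\ell=1$. The proof of the upper bound in (6.1) with $\ell=1$ produces circuits. By Lemma 2.1 it therefore applies to $R_{\mathscr L}$. ∎

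Thus, in the worst case over evenly spread designs, larger neighborhoods and kernel weights do not improve the order of this ratio beyond that of interpolation through $d+1$ neighbors.

**THEOREM 6.3.** *Let $m^*(d)$ be the least $m$ such that $R_m(X)/R(X)$ is bounded over all large $n$ and all designs in $[0,1]^d$. Then*

$$m^*(d)=\begin{cases}d+1,&d\le8,\\ 3\cdot2^{d-1}-1,&d\ge9.\end{cases}$$

PROOF. A design in general position has no nonzero contrast of size at most $d+1$. For $m\le d$ the bias (2.2) is then unbounded over affine $\eta$, and $R_m=\infty$. For $d\le8$, (2.4) shows that $m=d+1$ suffices. For $d\ge9$, Theorem 3.1 shows that $\kappa-1$ suffices, and Theorem 6.1 excludes the remaining smaller values. ∎

**EXAMPLE 6.1.** For $d=9$ the ratio (6.1) has order $n^{1/r}$, with $r$ as follows. It is bounded from $m=767$ on.

| $m$ | $r$ | $m$ | $r$ | $m$ | $r$ |
|---|---|---|---|---|---|
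| 10–16 | 54 | 79–94 | 126 | 242–322 | 216 |
| 17–34 | 72 | 95–142 | 144 | 323–430 | 252 |
| 35–48 | 90 | 143–160 | 162 | 431–574 | 288 |
| 49–78 | 108 | 161–241 | 180 | 575–766 | 324 |

The effect grows with the dimension. For every $d\ge9$ there are evenly spread designs with minimax risk of order $n^{-1/2}$ on which every estimator with weights (2.3) has risk at least $cn^{-1/3-4/(3d)}$.

**REMARK 6.1.** The constants depend on $d$, and we have not estimated them. The exact orders in Theorems 6.1 and 6.2 are for evenly spread designs. Over all designs, the worst-case exponent for $R_m/R$ lies between those of (6.1) and (6.2), and we have not determined it. Theorems 3.1 and 6.3 need no condition on the design.

## Appendix. Normal mixtures with matching moments

The following standard estimate is included for completeness (cf. [13]).

**LEMMA A.1.** *Let $W\sim N(0,1)$, and let $\xi$ be an independent bounded variable with $E\xi^j=EW^j$ for $j<r$. For $0<v\le1/2$, the $\chi^2$ divergence of the law of $W+v\xi$ from $N(0,1+v^2)$ is at most $C_\xi v^{2r}$.*

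PROOF. Let $p_1$ and $p_0$ be the two densities, and let $\varphi$ be that of $W$. Then $p_0\ge\varphi/2$. Expanding $p_1/\varphi$ and $p_0/\varphi$ in Hermite polynomials gives

$$\int\frac{(p_1-p_0)^2}{p_0}\le2\sum_{j\ge r}\frac{v^{2j}}{j!}(E\xi^j-EW^j)^2.$$

Since $\xi$ is bounded and $(EW^j)^2\le j!$, the assertion follows. ∎

In Theorem 3.1 the lemma is used with $r=2d$ on $J$, and with $\xi=0$ and $r=2$ off $J$.
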